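# How Fast Can the Inner Residual Decay? Matching Bounds for Simple Bilevel Optimization under Hölderian Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inner function of a convex simple bilevel problem grows quadratically, accelerated diagonal methods are known to reduce the inner residual at the rate $o(k^{-2})$. We show that one logarithm can be gained, and no more, if the outer error is to decay polynomially. A diagonal method with a speed limit on its momentum achieves the inner rate $\mathcal O(1/(k^2\log k))$ together with the outer rate $\mathcal O(k^{-b})$ for any given $b<1$, provided that the nonsmooth part of the outer function is Lipschitz. In $\ell^2$, no deterministic or randomized method gains a further prescribed vanishing factor. Here the residual is measured at the points where the inner gradient is evaluated, or at the outputs of proximal steps of bounded size. In the same setting we determine the outer accuracy that is compatible with faster inner rates, for every Hölderian exponent $\rho\in(1,2]$.

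## 1 Introduction

A simple bilevel problem selects, among the minimizers of one convex function, the best one according to a second. In a real Hilbert space $\mathcal H$, we consider

$$
\min\ H(x):=h(x)+\hat h(x)\quad\text{subject to}\quad x\in C:=\operatorname{argmin}F,\qquad F:=f+\hat f. \tag{1}
$$

The functions $f,h$ are convex with $L_{\nabla f}$- and $L_{\nabla h}$-Lipschitz gradients, and $\hat f,\hat h$ are proper, convex and lower semicontinuous. We assume that (1) has a solution and denote its optimal value by $H_*$.

Diagonal methods, which go back to Cabot [6] and Solodov [15], take at iteration $k$ one step on

$$
\Psi_k:=F+\varepsilon_kH,\qquad \varepsilon_k:=\frac{c}{(k+\beta)^\delta},\qquad c,\beta,\delta>0. \tag{2}
$$

Merchav, Sabach and Teboulle [12] took this step to be one of FISTA [2]. Under quadratic growth of $F$ and for $1<\delta<2$, they obtained the inner rate $\mathcal O(k^{-2})$ and the outer rate $\mathcal O(k^{\delta-2})$. Boţ, Chenchene, Csetnek and Hulett [3, Theorem 3.3] sharpened these bounds to

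$$
F(x_k)-\min F=o(k^{-2}),\qquad |H(x_k)-H_*|=o(k^{\delta-2}). \tag{3}
$$

Their result allows Hölderian growth of any exponent $\rho\in(1,2]$ and any $\delta\in(2/\rho^\star,2)$, where $1/\rho+1/\rho^\star=1$.

The inner rate in (3) looks like the optimal rate of smooth convex minimization, but the classical lower bound does not explain it. Under the growth condition, the proximal-gradient method minimizes $F$ alone at a linear rate. It is therefore natural to ask how much of this speed survives when the outer problem has to be solved as well. We show that very little does, and we compute how much.

### 1.1 Contribution

We prescribe an inner rate $F(x_k)-\min F=\mathcal O(a_k^{\rho^\star})$ and ask for the best compatible outer rate. The answer is governed by $S_k:=a_1+\dots+a_k$. For regular non-summable sequences with $S_k^2=o(\log k)$, the outer rate $\exp(-MS_k^2)$ is attainable for every constant $M$, and $M$ cannot be replaced by any prescribed sequence $M_k\to+\infty$.

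The upper bounds (Theorem 2.4) hold for a single-loop diagonal method with weakly convergent iterates. They assume Hölderian growth of $F$ and Lipschitz continuity of $\hat h$. The lower bounds (Theorem 3.1 and Corollary 3.3) hold in $\ell^2$ for two classes of possibly randomized methods:

- **(G)** For $\rho=2$ and $\hat f=0$: all methods whose iterates are the points at which $f$ and $\nabla f$ are evaluated.
- **(P)** For $\rho\in(1,2]$ and $f=\hat h=0$: all methods with $x_{k+1}=\operatorname{prox}_{s_k\hat f}(y_k)$ and bounded step sizes $s_k$, where $y_k$ and $s_k$ are arbitrary functions of the past.

Class (P) allows any momentum, restart rule or regularization schedule, and it contains both algorithms of [3]. Some link between the iterates and the oracle calls is necessary for a lower bound; see Section 4.

For the inner rate $\mathcal O\big((k\log^qk)^{-\rho^\star}\big)$, our results read as follows.

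- **Case $q=\frac12$:** Every outer rate $\mathcal O(k^{-b})$ with $b<1$ is attainable. If the inner rate is multiplied by any prescribed sequence tending to zero, no polynomial outer rate is attainable.
- **Case $\frac12<q<1$:** The outer rate $\mathcal O(\exp(-M\log^{2-2q}k))$ is attainable for every $M$, but not with any prescribed $M_k\to+\infty$.
- **Case $q=1$:** The same holds with $(\log\log k)^2$ in place of $\log^{2-2q}k$.
- **Case $q>1$:** No method can guarantee even $H(x_k)\to H_*$.

Under quadratic growth, the best inner rate compatible with a polynomial outer rate is thus $1/(k^2\log k)$. The lower bound already holds for $F=\frac12\operatorname{dist}(\cdot,C)^2$, which one gradient step minimizes exactly. We also show that the accelerated algorithm of [3] does not reach this rate: for $1<\delta<2$ and Lipschitz $\hat h$, its exact worst-case inner rate is $o(k^{-\rho^\star})$ (Proposition 4.1).

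### 1.2 Relation to previous work

The closest results are [3] and [12]. For a merely convex outer function under Hölderian growth, (3) is the best inner rate along the whole sequence of iterates that we know of. Shtern and Taiwo [14] give ergodic rates without growth conditions.

The penalty methods of [7, 16] fix the regularization parameter according to a target accuracy and bound the error of one final output. Song, Shi and Jiang [16] also prove that their bounds on the regularization error are sharp. The lower bounds of Zhang, Chen, Xu and Zhang [20] either need problems without a growth condition or are inherited from single-level minimization. None of these results limits the inner rate under Hölderian growth. In the single-level setting, Yang et al. [19] show that the $o(k^{-2})$ rate of the Chambolle–Dossal method admits no universal remainder. Proposition 4.1 is a statement of that kind, whereas Theorem 3.1 is not tied to one algorithm.

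Several of our tools are borrowed. Chains of hidden directions come from Nemirovski and Yudin [13], and their use against randomized methods follows Woodworth and Srebro [17]. Our algorithm starts from Nesterov's three-sequence scheme, with a symmetric mixing step as in [9]. Convergence of the iterates is obtained by subtracting two energies, as in [4, 11]. Square roots of logarithms also appear in path-length bounds for gradient methods on quadratics [10] and in nested convex body chasing [5]. The new ingredients are the link between the inner residual and path length, the chain of randomly placed walls, and the speed limit.

### 1.3 Preliminaries and notation

We write $P_C$ for the projection onto $C$, and set

$$
d(x):=\operatorname{dist}(x,C),\qquad \Delta(x):=|H(x)-H_*|+d(x).
$$

The letter $K$ denotes positive constants that do not depend on $k$ and may change between occurrences. The upper bounds rely on three assumptions.

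**Assumption 1** (Hölderian growth). There are $\rho\in(1,2]$ and $\tau>0$ with $\tau\rho^{-1}d(x)^\rho\le F(x)-\min F$ for all $x\in\mathcal H$.

**Assumption 2** (Outer regularity). The function $\hat h:\mathcal H\to\mathbb R$ is Lipschitz continuous.

**Assumption 3** (Tolerances). The positive sequence $(a_k)_{k\ge1}$ satisfies

$$
\frac{a_{k+1}}{a_k}\to1,\qquad a_k=k^{-1+o(1)},\qquad a_k=\mathcal O\Big(\frac1{k\sqrt{\log k}}\Big),\qquad S_k\to+\infty .
$$

Assumption 2 covers smooth outer functions and continuous norms, and it implies the qualification condition of [3]. Assumption 3 holds for $a_k=1/(k\log^q(k+1))$ with $\frac12\le q\le1$. It implies that

$$
\kappa_0:=\limsup_{k\to+\infty}\frac{S_k}{\sqrt{\log k}}<+\infty .
$$

In Section 2 we normalize $\min F=H_*=0$. Let $x^*$ solve (1). Since $H$ is continuous, there is $p^*\in N_C(x^*)$ with $-p^*\in\partial H(x^*)$. As in [3], the subgradient inequality, Assumption 1 and Young's inequality give, for all $x\in\mathcal H$,

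$$
H(x)\ge-\|p^*\|\,d(x),\qquad \Psi_k(x)\ge-K\varepsilon_k^{\rho^\star}\ge-K\varepsilon_k^2 . \tag{4}
$$

### 1.4 The link between the inner residual and path length

The following informal picture guides both proofs. Inside $C$ the function $F$ is constant, so a method does not see the boundary before crossing it. If it must stay within distance $a_k$ of $C$, it can explore only at speed $a_k$, and it has covered a length $S_k$ by time $k$.

A path made of $N$ orthogonal segments of length $N^{-1/2}$ stays in the unit ball but has length $\sqrt N$. If each segment must be traversed to halve the outer error, then a length $S_k$ buys only about $S_k^2$ halvings. Conversely, a Lyapunov inequality bounds the sum of the squared lengths spent on successive halvings. By the Cauchy–Schwarz inequality, $N$ halvings then cost a length of order at most $\sqrt N$.

## 2 Speed-Limited Bilevel Fast Proximal-Gradient method

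Algorithm 1 uses the same proximal-gradient step as [3], but it chooses the momentum in closed loop. The number $B_k$ is the weight accumulated on the outer function, and $\sigma_k$ is its relative increase. The last entry of the minimum defining $\sigma_k$ is the speed limit. Neither $\rho$ nor $\tau$ needs to be known.

> **Algorithm 1.** Input: $x_1=z_1\in\mathcal H$, $B_1:=1$, $0<s<1/L_{\nabla f}$, tolerances $(a_k)$, and $\varepsilon_k$ as in (2) with $1<\delta<2$.
> For $k=1,2,\dots$, with the convention $a_k/0:=+\infty$:
>
> $$
> \begin{aligned}
> &w_k:=z_k-x_k,\qquad \sigma_k:=\min\Big\{1,\ \sqrt{\frac{s\varepsilon_k}{B_k}},\ \frac{a_k}{\|w_k\|}\Big\},\qquad \theta_k:=\frac{\sigma_k}{1+2\sigma_k},\\
> &y_k:=x_k+\theta_kw_k,\\
> &x_{k+1}:=\operatorname{prox}_{s(\hat f+\varepsilon_k\hat h)}\big(y_k-s(\nabla f(y_k)+\varepsilon_k\nabla h(y_k))\big),\\
> &z_{k+1}:=z_k-\theta_kw_k+\frac{\sigma_kB_k}{s\varepsilon_k}(x_{k+1}-y_k),\qquad B_{k+1}:=(1+\sigma_k)B_k .
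> \end{aligned}
> $$

Assumptions 1–3 are in force throughout this section. By construction $\|y_k-x_k\|\le a_k$ and $\sqrt{B_{k+1}}\le\sqrt{B_k}+\frac12\sqrt{s\varepsilon_k}$. The second inequality gives

$$
B_k=\mathcal O(k^{2-\delta}). \tag{5}
$$

Set $G_k:=(y_k-x_{k+1})/s$. There is $\chi>0$ such that $s(L_{\nabla f}+\varepsilon_kL_{\nabla h})\le1-\chi$ for all large $k$. For such $k$ and all $x\in\mathcal H$, Lemma A.1 yields

$$
\Psi_k(x_{k+1})\le\Psi_k(x)+\langle G_k,y_k-x\rangle-\frac s2(1+\chi)\|G_k\|^2 . \tag{6}
$$

In particular,

$$
s\big(\Psi_k(x_{k+1})-\Psi_k(x)\big)\le D_k(x):=\tfrac12\|y_k-x\|^2-\tfrac12\|x_{k+1}-x\|^2 . \tag{7}
$$

For every solution $x^*$, (4) and (7) give $D_k(x^*)\ge-K\varepsilon_k^2$.

We first show that the speed limit keeps the iterates close to $C$.

**Lemma 2.1.** *The quantities $d(x_k)$, $d(y_k)$ and $\|G_k\|$ are $\mathcal O(a_k)$. Moreover, for all large $k$,*

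$$
F(x_{k+1})\le K\big(\|G_k\|+\varepsilon_k\log k\big)^{\rho^\star}. \tag{8}
$$

*Proof.* Let $k$ be large. The lower bound on $D_k(x^*)$ gives

$$
\|x_{k+1}-x^*\|\le\|x_k-x^*\|+a_k+K\varepsilon_k .
$$

Hence $y_k$, $x_{k+1}$ and their projections onto $C$ lie in a ball around $x^*$ of radius $\mathcal O(\log k)$. On this ball, $\varepsilon_kH$ is Lipschitz with constant $\bar\varepsilon_k:=K\varepsilon_k\log k$. Since $\delta>1$, we have $\bar\varepsilon_k=o(a_k)$.

Apply (7) with $x=p:=P_Cy_k$. This gives

$$
\|x_{k+1}-p\|^2+2sF(x_{k+1})\le d(y_k)^2+2s\bar\varepsilon_k\|x_{k+1}-p\|,
$$

and therefore

$$
\big(\|x_{k+1}-p\|-s\bar\varepsilon_k\big)^2+2sF(x_{k+1})\le\big(d(y_k)+s\bar\varepsilon_k\big)^2 . \tag{9}
$$

Let $u:=(d(x_{k+1})-s\bar\varepsilon_k)_+$, and let $\nu>0$ satisfy $2\nu+\nu^2=2s\tau/\rho$. Since $\min\{u^2,u\}\le u^\rho$, Assumption 1 and (9) yield

$$
\big(u+\nu\min\{u,1\}\big)^2\le u^2+\frac{2s\tau}{\rho}u^\rho\le\big(d(y_k)+s\bar\varepsilon_k\big)^2 .
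$$

Write $d_k:=d(x_k)$ and use $d(y_k)\le d_k+a_k$. For large $k$ we obtain

$$
d_{k+1}+\nu\min\{d_{k+1},1\}\le d_k+a_k+(2+\nu)s\bar\varepsilon_k\le d_k+2a_k .
$$

Once $2a_k\le\nu/2$, the inequality $d_{k+1}>1$ forces $d_{k+1}\le d_k-\nu/2$. So $d_k\le1$ from some index on, and then $(1+\nu)d_{k+1}\le d_k+2a_k$. As $a_{k+1}/a_k\to1$, it follows that $\limsup_k d_k/a_k\le2/\nu$. Thus $d(y_k)=\mathcal O(a_k)$ as well, and by (9),

$$
s\|G_k\|\le\|x_{k+1}-p\|+d(y_k)\le2d(y_k)+2s\bar\varepsilon_k=\mathcal O(a_k).
$$

Finally, let $\Phi_k:=f+\varepsilon_kh$. The vector $G_k-\nabla\Phi_k(y_k)+\nabla\Phi_k(x_{k+1})$ belongs to $\partial\Psi_k(x_{k+1})$ and has norm at most $2\|G_k\|$. The subgradient inequality at $P_Cx_{k+1}$ gives

$$
F(x_{k+1})\le(2\|G_k\|+\bar\varepsilon_k)\,d(x_{k+1}). \tag{10}
$$

Inserting $d(x_{k+1})\le(\rho F(x_{k+1})/\tau)^{1/\rho}$ proves (8). ∎

For a solution $x^*$ to (1), we use the energy

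$$
E_k(x^*):=A_k\Psi_k(x_k)+\tfrac12\|x_k-x^*\|^2+\tfrac12\|z_k-x^*\|^2,\qquad A_k:=\frac{B_k}{\varepsilon_k},\quad k\ge2 .
$$

**Lemma 2.2.** *For every solution $x^*$, the sequence $(E_k(x^*))_k$ converges, and*

$$
\sum_k\sigma_k\|w_k\|^2<+\infty,\qquad \sum_k|D_k(x^*)|<+\infty .
$$

*Moreover, $(x_k)$ is bounded and $\Delta(x_k)=\mathcal O(1/B_k)$.*

*Proof.* Let $k$ be large and set $\tilde z_k:=z_k-\theta_kw_k$. By the choice of $\theta_k$ and $\sigma_k$,

$$
y_k-x_k=\sigma_k(\tilde z_k-y_k),\qquad z_{k+1}=\tilde z_k-\sigma_kA_kG_k,\qquad \sigma_k^2A_k\le s .
$$

Multiply (6) with $x=x_k$ by $A_k$, multiply (6) with $x=x^*$ by $\sigma_kA_k$, and add. Since $(1+\sigma_k)A_k=B_{k+1}/\varepsilon_k$, we get

$$
\frac{B_{k+1}}{\varepsilon_k}\Psi_k(x_{k+1})\le A_k\Psi_k(x_k)+\sigma_kA_k\langle G_k,\tilde z_k-x^*\rangle-\frac{s(1+\chi)}2\frac{B_{k+1}}{\varepsilon_k}\|G_k\|^2 .
$$

The inner product equals

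$$
\sigma_kA_k\langle G_k,\tilde z_k-x^*\rangle=\tfrac12\|\tilde z_k-x^*\|^2-\tfrac12\|z_{k+1}-x^*\|^2+\tfrac12\sigma_k^2A_k^2\|G_k\|^2,
$$

and $\sigma_k^2A_k^2\le sB_{k+1}/\varepsilon_k$. Hence

$$
\frac{B_{k+1}}{\varepsilon_k}\Psi_k(x_{k+1})+\tfrac12\|z_{k+1}-x^*\|^2\le A_k\Psi_k(x_k)+\tfrac12\|\tilde z_k-x^*\|^2-\frac{s\chi}2\frac{B_{k+1}}{\varepsilon_k}\|G_k\|^2 . \tag{11}
$$

Next we pass from $\varepsilon_k$ to $\varepsilon_{k+1}$. Using (8), $\rho^\star\ge2$ and $G_k\to0$,

$$
\begin{aligned}
A_{k+1}\Psi_{k+1}(x_{k+1})-\frac{B_{k+1}}{\varepsilon_k}\Psi_k(x_{k+1})
&=\frac{B_{k+1}}{\varepsilon_k}\Big(\frac{\varepsilon_k}{\varepsilon_{k+1}}-1\Big)F(x_{k+1})\\
&\le\frac Kk\,\frac{B_{k+1}}{\varepsilon_k}\big(\|G_k\|^2+\varepsilon_k^2\log^2k\big).
\end{aligned}
$$

For large $k$, the term containing $\|G_k\|^2$ is absorbed by the last term of (11). By (5), the other term is $\mathcal O(k^{1-2\delta}\log^2k)$.

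Finally, the mixing step satisfies

$$
\|y_k-x^*\|^2+\|\tilde z_k-x^*\|^2=\|x_k-x^*\|^2+\|z_k-x^*\|^2-2\theta_k(1-\theta_k)\|w_k\|^2,
$$

and $\theta_k(1-\theta_k)\ge\frac29\sigma_k$. Combining these relations, we arrive at

$$
E_{k+1}(x^*)-E_k(x^*)+\tfrac29\sigma_k\|w_k\|^2+D_k(x^*)\le Kk^{1-2\delta}\log^2k .
$$

The right-hand side is summable, and so is the negative part of $D_k(x^*)$. By (4) and (5), $A_k\Psi_k(x_k)\ge-KB_k\varepsilon_k\to0$, so the energy is bounded from below. The convergence, summability and boundedness claims follow.

Since $F\ge0$, we have $B_kH(x_k)\le E_k(x^*)\le K$. By (4) and Lemma 2.1, $-H(x_k)$ and $d(x_k)$ are at most $Ka_k$. Moreover $a_k=\mathcal O(1/B_k)$ by (5). This proves the bound on $\Delta(x_k)$. ∎

It remains to show that the speed limit does not slow the growth of $B_k$ too much.

**Lemma 2.3.** *It holds that $\displaystyle\liminf_{k\to+\infty}\frac{\log B_k}{S_k^2}\ge\frac{2-\delta}{\kappa_0^2}$, where the right-hand side is $+\infty$ if $\kappa_0=0$.*

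*Proof.* Fix $b\in(0,2-\delta)$, $\kappa>\kappa_0$ and $\eta>0$, and let $J:=\{j:B_j<j^b\}$. For $j\in J$, either $\sigma_j\|w_j\|=a_j$ or $\sigma_j\ge K^{-1}j^{-(\delta+b)/2}$. In both cases,

$$
\frac{a_j^2}{\sigma_j}\le\sigma_j\|w_j\|^2+Kj^{-2+(\delta+b)/2}.
$$

The right-hand side is summable by Lemma 2.2 and because $\delta+b<2$. Choose $k_1$ such that $\sum_{j\in J,\,j>k_1}a_j^2/\sigma_j\le\eta^2$.

For $k>k_1$, let $m$ be the largest index in $(k_1,k]$ that is not in $J$, or $m:=k_1$ if there is none. All indices in $(m,k]$ belong to $J$. The Cauchy–Schwarz inequality and $\sigma_j\le2\log(1+\sigma_j)$ give

$$
S_k-S_m\le\eta\Big(\sum_{j\le k}\sigma_j\Big)^{1/2}\le\eta\sqrt{2\log(2B_k)} .
$$

If $m>k_1$, then $m^b\le B_m\le B_k$. So in either case $S_m\le\kappa\sqrt{b^{-1}\log B_k}+K$, and hence

$$
S_k\le\big(\kappa/\sqrt b+\sqrt2\,\eta\big)\sqrt{\log B_k}+K .
$$

Since $S_k\to+\infty$, the claim follows by letting $\eta\downarrow0$, $\kappa\downarrow\kappa_0$ and $b\uparrow2-\delta$. ∎

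**Theorem 2.4.** *Suppose that Assumptions 1–3 hold, and let $(x_k)$ and $(y_k)$ be generated by Algorithm 1. Then*

$$
F(x_k)-\min F=\mathcal O(a_k^{\rho^\star}),\qquad d(y_k)=\mathcal O(a_k),
$$

*and $(x_k)$ converges weakly to a solution to (1). For the outer function, the following hold.*

- *Case $a_k=1/(k\sqrt{\log(k+1)})$: $\ \Delta(x_k)+\Delta(y_k)=\mathcal O(k^{-b})$ for every $b<2-\delta$.*
- *Case $S_k^2=o(\log k)$: $\ \Delta(x_k)+\Delta(y_k)=\mathcal O(e^{-MS_k^2})$ for every $M>0$.*

*Proof.* The inner estimates follow from Lemma 2.1. The outer estimates for $x_k$ follow from Lemmas 2.2 and 2.3, since $S_k\sim2\sqrt{\log k}$ in the first case and $\kappa_0=0$ in the second. They transfer to $y_k$ because $\|y_k-x_k\|\le a_k=\mathcal O(1/B_k)$ and $H$ is Lipschitz on bounded sets.

Lemma 2.3 gives $B_k\to+\infty$. Hence $\sum_k\theta_k=+\infty$ and $\Delta(x_k)\to0$, so every weak cluster point of the bounded sequence $(x_k)$ solves (1). Let $x',x''$ be two such points and $v:=x'-x''$.

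The difference $E_k(x'')-E_k(x')$ equals $\langle x_k+z_k,v\rangle$ plus a constant. Therefore $m_k:=\frac12\langle x_k+z_k,v\rangle$ has a limit $m_\infty$. Likewise, $D_k(x')-D_k(x'')=\langle x_{k+1}-y_k,v\rangle$ is absolutely summable. Now

$$
\langle x_{k+1},v\rangle=(1-2\theta_k)\langle x_k,v\rangle+2\theta_km_k+\langle x_{k+1}-y_k,v\rangle .
$$

Lemma A.2, applied to $|\langle x_k,v\rangle-m_\infty|$, shows that $\langle x_k,v\rangle\to m_\infty$. Thus $\langle x',v\rangle=\langle x'',v\rangle$, that is, $x'=x''$. ∎

**Remark 2.5.** If $\hat f=0$, then $f(y_k)-\min f\le\frac12L_{\nabla f}\,d(y_k)^2=\mathcal O(a_k^2)$. So Algorithm 1, with the points $y_k$ regarded as its iterates, attains the stated rates within class (G). With the points $x_k$, it attains them within class (P).

## 3 A lower bound for methods with a projection oracle

In this section $\mathcal H=\ell^2$, with standard basis $(e_j)$, and the outer function is fixed once and for all:

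$$
H(x)=h(x):=\tfrac12\big(\langle x,e_1\rangle-2\big)^2 .
$$

Let $\mathcal C$ be the family of nonempty closed convex sets on which $h$ attains its minimum. For $C\in\mathcal C$, the inner function is $F:=\rho^{-1}d^\rho$. It satisfies Assumption 1 with $\tau=1$, and for $\rho=2$ its gradient is $1$-Lipschitz.

We grant the method the exact projection onto $C$. From $P_Cy$ it can compute $F(y)$, $\nabla F(y)$ and $\operatorname{prox}_{sF}(y)$ for every $s>0$. Formally, a *method* produces at step $k\ge1$ a query $y_k$ and a reported point $x_k$. Both are Borel functions of a random seed and of $P_Cy_1,\dots,P_Cy_{k-1}$.

**Theorem 3.1.** *Let $(a_k)$ be any positive sequence, and fix a method.*

1. *Suppose that $\Lambda_k/S_k^2\to+\infty$. There is $C\in\mathcal C$ such that, almost surely,*
$$
d(y_k)=\mathcal O(a_k)\quad\Longrightarrow\quad\Delta(x_k)\ge e^{-\Lambda_k}\ \text{ for infinitely many }k .
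$$
2. *Suppose that $\sum_ka_k<+\infty$. There is $C\in\mathcal C$ such that, with positive probability, at least one of the statements $d(y_k)=\mathcal O(a_k)$ and $\Delta(x_k)\to0$ fails.*

### 3.1 A chain of random walls

Take integers $4\le N_1\le N_2\le\cdots$, and split $\{1,2,\dots\}$ into consecutive blocks $I_1,I_2,\dots$ with $|I_m|=N_m$. Set

$$
R_n:=2^{-m}N_m^{-1/2}\qquad\text{for }n\in I_m .
$$

Then $(R_n)$ is nonincreasing, $R_1\le\frac14$ and $\sum_nR_n^2=\frac13$. Let $r_n$ be uniformly distributed on $[R_n,2R_n]$, independently of each other and of the seed. Let $u_1:=e_1$, and let $u_2,u_3,\dots$ be further distinct basis vectors, to be chosen below. Define

$$
v_n:=u_n-\tfrac12u_{n+1},\qquad C_n:=\{x:\langle x,v_i\rangle\le r_i\text{ for all }i<n\},\qquad C:=\bigcap_nC_n .
$$

Since $u_1=\sum_{i\ge1}2^{1-i}v_i$, every $x\in C$ satisfies

$$
\langle x,u_1\rangle\le\bar r:=\sum_{i\ge1}2^{1-i}r_i\le1 .
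$$

Equality holds at $x^*:=\sum_i\big(\sum_{j\ge i}2^{i-j}r_j\big)u_i$. Its $i$-th coefficient is at most $4R_i$, so $x^*\in\ell^2$, and $\langle x^*,v_i\rangle=r_i$ for all $i$. Hence $C\in\mathcal C$. By convexity of $h$,

$$
|H(x)-H_*|\ge\bar r-\langle x,u_1\rangle=\sum_{i\ge1}2^{1-i}\big(r_i-\langle x,v_i\rangle\big)\qquad\text{for all }x . \tag{12}
$$

Also $C_n\in\mathcal C$, because $h$ vanishes at $\sum_{i\le n}2^iu_i\in C_n$.

By *run $n$* we mean the method applied to $C_n$, with the same seed. We denote its points by $x_k^n$, $y_k^n$ and $p_k^n:=P_{C_n}y_k^n$. They depend only on the seed, on $u_1,\dots,u_n$ and on $r_1,\dots,r_{n-1}$. Points without a superscript refer to the run on $C$.

The vectors $u_n$ are chosen deterministically and inductively, together with integer deadlines $T_1\le T_2\le\cdots$. Once $u_1,\dots,u_n$ are fixed, we fix $T_n$ in a way specified in Section 3.2. We then choose an unused basis vector $u_{n+1}$ such that, with probability at least $1-2^{-n}$,

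$$
|\langle x_k^i,u_{n+1}\rangle|\le\tfrac13R_{n+1}\quad\text{and}\quad|\langle y_k^i,u_{n+1}\rangle|\le\tfrac13R_{n+1}\qquad\text{for all }i\le n,\ k\le T_n . \tag{13}
$$

This is possible because the coordinates of finitely many random vectors in $\ell^2$ tend to zero almost surely, and hence in probability.

The next lemma shows that a method which stays close to $C$ cannot get through a whole block in time.

**Lemma 3.2.** *Suppose that $S_{T_n}\le8^{-m}\sqrt{N_m}$ whenever $n\in I_m$. Then the following holds almost surely on the event $\{d(y_k)=\mathcal O(a_k)\}$. For every large $m$ there is $n$ with $n,n+1\in I_m$ such that*

$$
x_{T_n}=x_{T_n}^n\qquad\text{and}\qquad\langle x_{T_n},v_{n+1}\rangle\le\tfrac12R_n .
$$

*Proof.* Let

$$
t_n:=\inf\{k:\langle p_k^n,v_n\rangle>r_n\}\in\mathbb N\cup\{+\infty\}
$$

be the first time at which run $n$ crosses wall $n$.

**Coupling the runs.** By the Borel–Cantelli lemma, almost surely (13) holds for all $n$ from some $n_0$ on. Let $n\ge n_0$. The difference $p_k^n-y_k^n$ lies in the span of $u_1,\dots,u_n$. Therefore,

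$$
\langle x_k^n,v_j\rangle\le\tfrac12R_j,\qquad\langle p_k^n,v_j\rangle=\langle y_k^n,v_j\rangle\le\tfrac12R_j\qquad\text{for all }j>n,\ k\le T_n . \tag{14}
$$

So if $k\le T_n$ and $k<t_n$, then $p_k^n\in C$. In that case $p_k^n$ is also the projection of $y_k^n$ onto $C$ and onto every $C_j$ with $j\ge n$. Induction on $k$ gives

$$
(x_k,y_k)=(x_k^j,y_k^j)=(x_k^n,y_k^n)\qquad\text{for all }j\ge n,\ k\le\min\{t_n,T_n\}. \tag{15}
$$

The same argument shows that $t_n\le T_n$ implies $t_{n+1}\ge t_n$.

Let $I_m'$ be $I_m$ without its last element. By (14) and (15), it suffices to find $n\in I'_m$ with $t_n>T_n$.

**Lucky walls.** In what follows, $R$ denotes the common value of $R_n$ on $I_m$. For $n\in I_m$ with $n\ge2$, set

$$
W_n:=\{k>t_{n-1}:S_k-S_{t_{n-1}}\le2^{-m}R\},
$$

with $W_n:=\emptyset$ if $t_{n-1}=+\infty$. Call $n$ *lucky* if

$$
0<\langle p_k^n,v_n\rangle-r_n\le ma_k\qquad\text{for some }k\in W_n .
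$$

Both $W_n$ and run $n$ are determined by the seed and by $r_1,\dots,r_{n-1}$. Given these, the values of $r_n$ that make $n$ lucky form a set of measure at most $m\sum_{k\in W_n}a_k\le m2^{-m}R$. So $n$ is lucky with probability at most $m2^{-m}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely every block with large $m$ contains at most $N_m/4$ lucky indices.

Fix an outcome with all these properties and with $d(y_k)\le Ka_k$ for all $k$. Let $m\ge2K$ be large, and suppose for contradiction that $t_n\le T_n$ for all $n\in I_m'$. Then $t_n$ is nondecreasing on $I'_m$, and

$$
S_{t_n}/R\le4^{-m}N_m\qquad\text{for all }n\in I'_m . \tag{16}
$$

Split $I_m'$ into maximal intervals on which $t_n$ is constant. We count the indices in these intervals.

**Walls crossed one at a time.** Let $\{n\}$ be such an interval, where $n$ is neither lucky nor the first element of $I_m$. Put $k:=t_n>t_{n-1}$. By (15), $y_k=y_k^n$. The map $P_{C_n}$ is nonexpansive and fixes $P_Cy_k$, so

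$$
0<\langle p_k^n,v_n\rangle-r_n\le\langle p_k^n-P_Cy_k,v_n\rangle\le\|v_n\|\,d(y_k)\le ma_k .
$$

As $n$ is not lucky, $k\notin W_n$. This means that $S_{t_n}-S_{t_{n-1}}>2^{-m}R$. By (16), there are at most $2^{-m}N_m$ such indices.

**Walls crossed simultaneously.** Let $\{n,\dots,n'\}$ be such an interval with $n'>n$, and put $k:=t_n=t_{n'}$. By (14) and (15), the point $y:=y_k=y_k^n=y_k^{n'}$ satisfies $\langle y,v_i\rangle\le R/2$ for $n<i\le n'$.

The optimality conditions for the projection onto the polyhedron $C_{n'}$ give

$$
p:=p_k^{n'}=y-\sum_{i<n'}\lambda_iv_i,
$$

where $\lambda_i\ge0$, and $\langle p,v_i\rangle=r_i$ whenever $\lambda_i>0$. Set $\lambda_{n'}:=0$. We have $\|v_i\|^2=\frac54$ and $\langle v_i,v_{i+1}\rangle=-\frac12$, while $v_i\perp v_j$ for $|i-j|\ge2$. If $n<i<n'$ and $\lambda_i>0$, then

$$
\tfrac54\lambda_i-\tfrac12(\lambda_{i-1}+\lambda_{i+1})=\langle y,v_i\rangle-r_i\le0 .
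$$

The left-hand side is also nonpositive if $\lambda_i=0$. Backward induction yields $\lambda_i\le\frac12\lambda_{i-1}$ for $n<i<n'$.

Moreover, $\|\sum_i\lambda_iv_i\|\ge\frac12(\sum_i\lambda_i^2)^{1/2}$, so $\lambda_n\le2\|y-p\|\le2d(y)$. Since $k=t_{n'}$, we obtain

$$
R\le r_{n'}<\langle p,v_{n'}\rangle=\langle y,v_{n'}\rangle+\tfrac12\lambda_{n'-1}\le\tfrac12R+2^{\,n-n'+1}d(y).
$$

The interval therefore has $n'-n+1\le2^{n'-n}\le4Ka_k/R$ elements. Different intervals have different values of $k$. By (16), the intervals of this type contain at most $4K4^{-m}N_m$ indices in total.

**Conclusion.** Adding the first index of the block and the lucky indices to the two counts, we find

$$
N_m-1\le1+\tfrac14N_m+\big(2^{-m}+4K4^{-m}\big)N_m .
$$

Since $N_m\ge4$, this is false for large $m$. ∎

### 3.2 Proof of the lower bound

*Proof of Theorem 3.1.* **Part 1.** Choose $k_1<k_2<\cdots$ such that

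$$
N_m:=4+\lceil64^mS_{k_m}^2\rceil\qquad\text{satisfies}\qquad\Lambda_{k_m}\ge2mN_m .
$$

This is possible because $S_k\ge a_1$ and $\Lambda_k/S_k^2\to+\infty$. Set $T_n:=k_m$ for $n\in I_m$. Then Lemma 3.2 applies.

On the event $\{d(y_k)=\mathcal O(a_k)\}$, let $m$ be large, let $n$ be given by the lemma, and put $k:=k_m$. We have $r_{n+1}-\langle x_k,v_{n+1}\rangle\ge R_n/2$. For every other $i$, we have $r_i-\langle x_k,v_i\rangle\ge-\frac{\sqrt5}2d(x_k)$. By (12),

$$
|H(x_k)-H_*|+\sqrt5\,d(x_k)\ge2^{-n-1}R_n .
$$

Since $n\le mN_m$ and $N_m\ge4$, this gives

$$
\Delta(x_{k_m})\ge\tfrac16\,2^{-mN_m-m}N_m^{-1/2}\ge e^{-2mN_m}\ge e^{-\Lambda_{k_m}} .
$$

The asserted implication thus holds almost surely with respect to the seed and $(r_n)$ jointly. By Fubini's theorem, some realization of $(r_n)$ gives the required set $C$.

**Part 2.** Suppose that both statements hold almost surely for every set in $\mathcal C$. Let $N_m:=4+\lceil64^m(\sum_ka_k)^2\rceil$, so that Lemma 3.2 applies for any choice of deadlines.

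In run $n$ we have $h(x_k^n)\to\min_{C_n}h=0$, and hence $\langle x_k^n,u_1\rangle\to2$, almost surely. We can therefore choose $T_n>T_{n-1}$ such that $\langle x_{T_n}^n,u_1\rangle\ge\frac32$ with probability at least $1-2^{-n}$. Almost surely, this inequality holds for all large $n$.

By Lemma 3.2, $x_{T_n}=x^n_{T_n}$ for infinitely many $n$. For all large such $n$, we get $d(x_{T_n})\ge\frac32-\bar r\ge\frac12$. This contradicts $\Delta(x_k)\to0$. ∎

We now translate the theorem into function values.

**Corollary 3.3.** *Fix a method of class (G) with $\rho=2$, or of class (P) with $\rho\in(1,2]$. Let $(a_k)$ be positive. In each statement, the problem is posed in $\ell^2$, has $\inf H>-\infty$, and satisfies Assumptions 1 and 2.*

1. *Suppose that $a_k=\mathcal O(1/k)$, $S_k^2=o(\log k)$ and $\Lambda_k/S_k^2\to+\infty$. There is a problem on which, almost surely, $F(x_k)-\min F=\mathcal O(a_k^{\rho^\star})$ implies*
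$$
\limsup_k e^{\Lambda_k}|H(x_k)-H_*|=+\infty\qquad\text{and}\qquad\limsup_k k^b|H(x_k)-H_*|=+\infty\ \text{ for all }b>0 .
$$
2. *Suppose that $\sum_ka_k<+\infty$. There is a problem on which, with positive probability, $F(x_k)-\min F=\mathcal O(a_k^{\rho^\star})$ and $H(x_k)\to H_*$ do not both hold.*

*Proof.* Take $f=\frac12d^2$ in class (G) and $\hat f=\rho^{-1}d^\rho$ in class (P). The inner rate says that $d(x_k)=\mathcal O(a_k^{\rho^\star-1})$, which is $\mathcal O(a_k)$.

In class (G) we have $y_k=x_k$. In class (P), the point $x_{k+1}$ lies on the segment from $y_k$ to $P_Cy_k$, and

$$
d(y_k)=d(x_{k+1})+s_k\,d(x_{k+1})^{\rho-1}=\mathcal O(a_{k+1}),
$$

because $(\rho-1)(\rho^\star-1)=1$. The partial sums of $(a_{k+1})$ are $\mathcal O(S_k)$, so the shift of index is harmless. Part 2 now follows from Theorem 3.1.

For Part 1, apply Theorem 3.1 with

$$
\Lambda_k':=\tfrac12\min\big\{\Lambda_k,\ S_k\sqrt{\log(k+1)}\big\}.
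$$

We have $\Lambda_k'/S_k^2\to+\infty$ and $\Lambda'_k=o(\log k)$. Since $d(x_k)=\mathcal O(1/k)=o(e^{-\Lambda'_k})$, it follows that $|H(x_k)-H_*|\ge\frac12e^{-\Lambda_k'}$ for infinitely many $k$. Both claims follow. ∎

If $\omega_k>0$ tends to zero and $a_k=\omega_k^{1/\rho^\star}/(k\sqrt{\log(k+1)})$, then $S_k^2=o(\log k)$. So no polynomial outer rate is compatible with the inner rate $\mathcal O(\omega_k(k\sqrt{\log k})^{-\rho^\star})$. The other cases of Section 1.1 follow from $S_k\sim(1-q)^{-1}\log^{1-q}k$ for $q<1$, from $S_k\sim\log\log k$ for $q=1$, and from summability for $q>1$.

## 4 Discussion

**The method without a speed limit.** Algorithm 2 of [3] uses the proximal-gradient step of Algorithm 1 with the extrapolation

$$
y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad\alpha_k=1-\frac{\alpha}{k+\gamma+1},\qquad\alpha>3,\ \gamma\ge0 .
$$

Its inner rate improves on (3) when $\rho<2$, but it misses the logarithm for every $\rho$.

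**Proposition 4.1.** *Consider Algorithm 2 of [3] with $1<\delta<2$, for problems that satisfy Assumptions 1 and 2 and have $\inf H>-\infty$. Then $F(x_k)-\min F=o(k^{-\rho^\star})$. For every positive sequence $\omega_k\to0$, there is such a problem in $\ell^2$ on which, with $x_0=x_1=0$,*

$$
\limsup_{k\to+\infty}\ \omega_k^{-1}k^{\rho^\star}\big(F(x_k)-\min F\big)=+\infty .
$$

*Proof.* The proof of [3, Theorem 3.3] shows that $(x_k)$ is bounded and that $\|x_{k+1}-x_k\|=o(1/k)$. Thus $\|G_k\|=o(1/k)$, and (10) holds with $\bar\varepsilon_k=K\varepsilon_k=o(1/k)$. Together with Assumption 1, this proves the upper bound.

For the example, let $\phi_0=\phi_1=0$ and $\phi_{k+1}=\phi_k+\alpha_k(\phi_k-\phi_{k-1})+s\varepsilon_k$. Let $r_j:=2^{-j}$. By Lemma A.3, we can choose $k_1<k_2<\cdots$ such that

$$
\phi_{k_j}=\max_{k\le k_j}\phi_k\ge1,\qquad\frac{2-\delta}{2k_j}\le\frac{\phi_{k_j+1}-\phi_{k_j}}{\phi_{k_j}}\le1,\qquad\omega_{k_j+1}\le\frac{r_j^{\rho^\star}}j .
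$$

Put $\mu_j:=r_j/\phi_{k_j}$, and let $\psi(0)=0$ and $\psi'(t)=\min\{0,\max\{-1,t-2\}\}$. Writing $x^{(j)}$ for the coordinates of $x$, take $f=\hat h=0$ and

$$
\hat f(x):=\frac1\rho\sum_j\big(x^{(j)}-r_j\big)_+^\rho,\qquad h(x):=\sum_j\mu_j\psi\big(x^{(j)}\big).
$$

Assumption 1 holds because $\rho\le2$. The function $h$ is convex, smooth and bounded from below, and $(r_j)_j$ solves (1).

The coordinates decouple. By induction, for $k\le k_j$ we have $x_k^{(j)}=\mu_j\phi_k$ and $y_k^{(j)}\le\mu_j\phi_{k+1}\le1$, and the $j$-th coordinate of the argument of the proximal step is $\mu_j\phi_{k+1}$. At $k=k_j$, this coordinate exceeds $r_j$ by some

$$
\zeta_j\in\Big[\frac{(2-\delta)r_j}{2k_j},\,1\Big].
$$

The number $t:=x^{(j)}_{k_j+1}-r_j$ solves $t+st^{\rho-1}=\zeta_j$, so $t^{\rho-1}\ge\zeta_j/(1+s)$. Therefore

$$
F(x_{k_j+1})\ge K^{-1}(r_j/k_j)^{\rho^\star}\ge K^{-1}j\,\omega_{k_j+1}\,k_j^{-\rho^\star},
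$$

which proves the claim. ∎

**Where the inner residual is measured.** A method that may report arbitrary points can make their inner residual as small as it likes by post-processing. On the problems of Section 3, it can simply report $P_Cy_k$. A lower bound on the inner rate must therefore concern the points at which $F$ is probed, or iterates tied to them as in (G) and (P). The outer error needs no such restriction: in Theorem 3.1 the reported point is arbitrary.

**Scope.** The lower bound uses infinitely many directions and an outer function that is not strongly convex. We make no claim for fixed finite dimension or for strongly convex $H$. Theorem 2.4 covers the outer exponents $b<1$. For $\rho=2$ this is the whole range in (3). For $\rho<2$, (3) also gives exponents $b\in[1,2/\rho)$; our lower bound still applies there, but we do not know whether it is attained.

## A Auxiliary results

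The first lemma is the standard proximal-gradient inequality; see [2] and [3, Lemma A.2].

**Lemma A.1.** *Let $\Phi$ be convex with an $L$-Lipschitz gradient, let $\hat\Phi$ be proper, convex and lower semicontinuous, and set $\Psi:=\Phi+\hat\Phi$. For $s>0$, let $x^+:=\operatorname{prox}_{s\hat\Phi}(y-s\nabla\Phi(y))$ and $G:=(y-x^+)/s$. Then, for all $x$,*

$$
\Psi(x^+)\le\Psi(x)+\langle G,y-x\rangle-\frac s2(2-sL)\|G\|^2 .
$$

The second is due to Xu [18].

**Lemma A.2.** *Let $\xi_k\ge0$ satisfy $\xi_{k+1}\le(1-\gamma_k)\xi_k+\gamma_k\eta_k+\zeta_k$. Suppose that $\gamma_k\in[0,1]$, $\sum_k\gamma_k=+\infty$, $\eta_k\to0$ and $\sum_k|\zeta_k|<+\infty$. Then $\xi_k\to0$.*

The last is a variant of Chung's lemma [8].

**Lemma A.3.** *The sequence $(\phi_k)$ of Proposition 4.1 is eventually increasing, tends to $+\infty$, and satisfies $k(\phi_{k+1}-\phi_k)/\phi_k\to2-\delta$.*

*Proof.* Choose $k_0$ with $\alpha_k>0$ for all $k\ge k_0$, and set $\pi_k:=\prod_{j=k_0}^k\alpha_j^{-1}$. Then $\pi_k/k^\alpha$ has a positive limit, and

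$$
\pi_k(\phi_{k+1}-\phi_k)-\pi_{k-1}(\phi_k-\phi_{k-1})=s\varepsilon_k\pi_k .
$$

Summing gives $\phi_{k+1}-\phi_k\sim\frac{sc}{\alpha+1-\delta}k^{1-\delta}$. Summing once more gives $\phi_k\sim\frac{sc}{(\alpha+1-\delta)(2-\delta)}k^{2-\delta}$. ∎

The discrete estimates above use no continuous-time argument. For the dynamics behind diagonal methods, see Attouch and Czarnecki [1] and [3, Appendix B].
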